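# Topological Limits of Minimization Reformulations of Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a linear complementarity problem can be replaced by a smooth minimization problem all of whose stationary points yield solutions. The minimization problem may have any finite number of variables and any closed convex feasible set. It must depend continuously on the constant vector of the complementarity problem, and it must have bounded level sets and locally bounded stationary points. We prove that no such reformulation exists for a nonempty open set of positive matrices of each order $n\ge 9$. The obstruction is the Hopf map. For $R_0$-matrices, we show that reformulations accurate to every prescribed tolerance exist if and only if the matrix has degree $\pm1$. Reformulations whose stationary points are global minimizers and yield exactly the solution set exist if and only if the matrix is both $P_0$ and $R_0$.

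**Key Words.** Complementarity problems, minimization reformulations, stationary points, semimonotone matrices, degree theory, Hopf map.

## 1. Introduction

Given an $n\times n$ matrix $M$ and a vector $q\in\Re^n$, the linear complementarity problem LCP$(q,M)$ (Ref. 1) asks for $x\in\Re^n$ with

$$x\ge0,\qquad Mx+q\ge0,\qquad \langle x,Mx+q\rangle=0. \tag{1}$$

Equivalently, the residual $r(q,x):=\min\{x,Mx+q\}$ must vanish.

Many methods for (1), and for its nonlinear version, minimize a smooth function built from the data. Since descent methods find only stationary points, one needs to know that these points are solutions. For the restricted implicit Lagrangian (Refs. 2–3) and a second merit function on $\Re^n_+$, Solodov (Ref. 4) gave a necessary and sufficient regularity condition, which holds for $P$-matrices. The squared Fischer–Burmeister function works for $P_0$-matrices (Ref. 5). Other formulations cover row sufficient matrices (Ref. 6), generalizations of $Z$-matrices (Ref. 7), and symmetric matrices (Ref. 1). Recent conditions for nonmonotone problems appear in Refs. 8–9.

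Ref. 4 also points toward a much larger class. By its Corollary 3.1, if $M$ is strictly semimonotone, then every stationary point *that satisfies* $Mx+q\ge0$ is a solution. For these matrices, (1) is solvable for every $q$. It is natural to try to remove the feasibility hypothesis by changing the objective, adding constraints, or adding variables. The following definition allows all three.

**Definition 1.1.** Fix $M$. For some $N$, consider a family of problems

$$\min_{z\in Z(q)} f(q,z),\qquad q\in\Re^n, \tag{2}$$

where $f:\Re^n\times\Re^N\to\Re$ and each $Z(q)\subset\Re^N$ is nonempty, closed and convex, together with a recovery map $\xi:\Re^n\times\Re^N\to\Re^n$. The family is *admissible* if:

(A1) $f$, its gradient $\nabla f$ with respect to $z$, the map $\xi$, and the projection $\Pi_q(z)$ of $z$ onto $Z(q)$ are continuous in $(q,z)$;

(A2) each $f(q,\cdot)$ has bounded level sets on $Z(q)$, and the stationary points of (2) remain bounded when $q$ remains bounded.

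An admissible family is an *$\varepsilon$-reformulation* for $M$ if

$$\|r(q,\xi(q,z))\|\le\varepsilon\|q\|$$

for every $q$ and every stationary point $z$ of (2). It is *exact* if this holds with $\varepsilon=0$. An exact reformulation is *of merit type* if, for every $q$, all stationary points are global minimizers and every solution of (1) is recovered from one of them.

An exact reformulation may miss some solutions. It may have saddle points and nonglobal minimizers, provided that they too yield solutions. It may depend on $M$ in any way, and it need not be computable. For example, $\frac12\langle z,Mz\rangle+\langle q,z\rangle$ on $\Re^n_+$, with $\xi(q,z)=z$, is exact for every symmetric matrix with positive entries.

We prove three results.

(a) There is an explicit $9\times9$ matrix $M_*$ with positive entries such that no $R_0$-matrix having a principal submatrix sufficiently close to $M_*$ admits an exact reformulation (Theorem 3.2). This is the main result. It shows that no admissible construction is exact for all strictly semimonotone problems.

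(b) An $R_0$-matrix admits an $\varepsilon$-reformulation for every $\varepsilon>0$ if and only if its degree is $\pm1$ (Theorem 4.1). This includes all strictly semimonotone matrices.

(c) A matrix admits a reformulation of merit type if and only if it is both $P_0$ and $R_0$ (Theorem 4.2).

Result (c) is the simplest. It rests on connectedness of solution sets, a property studied for $P_0$-problems in Refs. 10–11.

The closest precedent for (a) known to us is the impossibility theorem of Ref. 12. It exhibits a degenerate game whose continuum of equilibria cannot be the chain recurrent set of any game dynamics. Here the stationary points need not account for all solutions, the number of variables is unrestricted, and the matrix can be chosen so that every solution set is finite. There is also evidence from complexity theory against *efficient* reformulations: computing approximate stationary points is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$ (Ref. 13), whereas bimatrix games are PPAD-complete (Ref. 14). Result (a) needs no complexity assumption, and it does not separate these classes.

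Our notation is as follows. Norms are Euclidean, $\mathbf 1$ is a vector of ones, and $e^i$ is the $i$th coordinate vector. The operations $v_+=\max\{v,0\}$, $v_-=(-v)_+$ and $|v|=v_++v_-$ act componentwise. We write $S^k$ for the $k$-dimensional sphere. The following matrix classes will be needed.

**Definition 1.2.** A square matrix $M$ is:

(i) a *$P_0$-matrix* if all its principal minors are nonnegative;

(ii) an *$R_0$-matrix* if $x=0$ is the only solution of LCP$(0,M)$;

(iii) *strictly semimonotone* if every nonzero $x\ge0$ satisfies $x_i[Mx]_i>0$ for some $i$;

(iv) *positive* if all its entries are positive.

Positive matrices are strictly semimonotone, and strictly semimonotone matrices are $R_0$.

## 2. Preliminary Results

We use the normal map (Ref. 15)

$$T(v):=Mv_+-v_-.$$

For all $x,v,q\in\Re^n$,

$$T(x-Mx-q)+q=(I-M)r(q,x),\qquad \|r(q,v_+)\|\le\|T(v)+q\|. \tag{3}$$

The identity holds because the positive and negative parts of $x-Mx-q$ are $x-r(q,x)$ and $Mx+q-r(q,x)$. The inequality holds because $Mv_++q=v_-+T(v)+q$ and $\min\{v_+,v_-\}=0$. In particular, $v\mapsto v_+$ is a homeomorphism from $T^{-1}(-q)$ onto the solution set of (1).

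If $M$ is $R_0$, then $\|T(v)\|\ge c\|v\|$ for some $c>0$. The Brouwer degree of $T$ is then called the *degree of $M$*, written $\deg M$. If $M$ is strictly semimonotone, then so is $(1-s)M+sI$ for $s\in[0,1]$, and hence $\deg M=1$.

For an admissible family, put

$$G(q,z):=z-\Pi_q(z-\nabla f(q,z)).$$

The stationary points of (2) are the zeros of $G(q,\cdot)$.

**Lemma 2.1.** Assume (A1), and let $K\subset\Re^n\times\Re^N$ be compact. There is $\lambda\ge0$ such that the function

$$g(q,z):=f(q,z)+\lambda\operatorname{dist}(z,Z(q))$$

has the following property. For every $\eta>0$, there is $h_0\in(0,1]$ with

$$g(q,z-hG(q,z))\le g(q,z)-h\|G(q,z)\|^2+h\eta \tag{4}$$

for all $(q,z)\in K$ and $h\in[0,h_0]$.

**Proof.** Let $\lambda$ bound $\|G-\nabla f\|$ on $K$. The point $z-G$ is the projection of $z-\nabla f$. Testing the projection inequality with $\Pi_q(z)$ gives

$$\langle G-\nabla f,\ G+\Pi_q(z)-z\rangle\le0.$$

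Hence, on $K$,

$$\langle\nabla f,G\rangle\ge\|G\|^2-\lambda\operatorname{dist}(z,Z(q)).$$

Since $z-G\in Z(q)$ and the distance function is convex,

$$\operatorname{dist}(z-hG,Z(q))\le(1-h)\operatorname{dist}(z,Z(q)).$$

Finally, $f(q,z-hG)=f(q,z)-h\langle\nabla f,G\rangle+o(h)$ uniformly on $K$. These three relations give (4). □

The first part of the next lemma is a constrained form of a classical fact about gradient maps (Ref. 16).

**Lemma 2.2.** For an admissible family and any $q$, the following statements hold:

(i) $G(q,\cdot)$ has degree one on every sufficiently large ball;

(ii) if all stationary points of (2) are global minimizers, then they form a connected set.

**Proof.** We suppress $q$. Let $X$ be the set of stationary points, which is nonempty and compact. Put $\Phi_h(z):=z-hG(z)$. For $h\in[0,1]$, this map sends $Z$ into $Z$.

Take $a'>a>\max_X f$. Let $B$ be an open ball centered in $Z$ that contains $Z':=\{z\in Z\mid f(z)\le a'\}$. Let $K$ be a level set of $f$ on $Z$ that contains $\bar B\cap Z$. There is $\delta>0$ such that $\|G\|\ge\delta$ at all points of $K$ where $f\ge a$. Apply Lemma 2.1 with $\eta=\delta^2/2$, and reduce $h_0$ so that $h_0\eta\le a'-a$.

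Consider a step $\Phi_h$ from a point of $K$, with $h\le h_0$. If $f\ge a$ at that point, the step lowers $f$ by at least $h\delta^2/2$. Otherwise, the step ends in $Z'$. Thus $K$ and $Z'$ are invariant, and $\Phi_{h_0}^k(K)\subset Z'$ for some $k$. Moreover, a point of $K\setminus Z'$ cannot return to itself after a sequence of such steps beginning with $\Phi_{h_0}$.

Now deform $G$ on $\bar B$ through the three homotopies

$$\begin{aligned}
&z-\Phi_1((1-s)z+s\Pi(z)), &&s\text{ from }0\text{ to }1,\\
&z-\Phi_h(\Pi(z)), &&h\text{ from }1\text{ to }h_0,\\
&z-\Phi_h^k(\Phi_{h_0}(\Pi(z))), &&h\text{ from }0\text{ to }h_0.
\end{aligned}$$

All their zeros lie in $Z$. The zeros of the first two lie in $X$, and those of the third lie in $Z'$. So none lies on $\partial B$. Since $\Pi(\bar B)\subset\bar B\cap Z$, the final map is the identity minus a map of $\bar B$ into $B$. Its degree is one, which proves (i).

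For (ii), the set $\Phi_{h_0}^k(\bar B\cap Z)$ is connected, contains $X$, and lies in $Z'$. Here $a'$ can be taken arbitrarily close to the minimum value. Hence every neighborhood of the compact set $X$ contains a connected set containing $X$, and $X$ is connected. □

We next relate stationary points to the normal map. Define

$$v(q,z):=\xi(q,z)-M\xi(q,z)-q,\qquad \Lambda(q,z):=(v(q,z),G(q,z)).$$

The map $\Lambda$ sends $\Re^{n+N}$ to itself.

**Lemma 2.3.** Let an $R_0$-matrix $M$ have an $\varepsilon$-reformulation with $\theta:=\varepsilon\|I-M\|<1$. Then $\deg M=\pm1$. Furthermore, for every $\bar v\in\Re^n$, the set $\Lambda^{-1}(\bar v,0)$ is compact, and $\Lambda$ has degree $\pm1$ over $(\bar v,0)$.

**Proof.** By (3),

$$G(q,z)=0\quad\Longrightarrow\quad\|T(v(q,z))+q\|\le\theta\|q\|. \tag{5}$$

On the zero set of $G$, a bound on $v(q,z)$ therefore gives a bound on $q$, and by (A2) a bound on $z$. Thus $\Lambda^{-1}(Y\times\{0\})$ is compact whenever $Y$ is compact. The degree $d$ of $\Lambda$ over $(\bar v,0)$ is consequently defined and independent of $\bar v$.

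Since $T$ vanishes only at the origin, the product formula shows that

$$(q,z)\mapsto(T(v(q,z)),G(q,z))$$

has degree $d\cdot\deg M$ over zero. Deform its first component linearly to $-q$. By (5), the zeros throughout are the pairs $(0,z)$ with $G(0,z)=0$. The same is true of the further homotopy $(-q,G(sq,z))$, with $s$ going from $1$ to $0$. Lemma 2.2 now gives

$$d\cdot\deg M=(-1)^n.$$

Both factors are integers, so both equal $\pm1$. □

We also need the standard analogue of the degree for maps with one more unknown than equations; see Ref. 17. Let $U\subset\Re^{k+1}$ be open, and let $\varphi:U\to\Re^k$ be continuous with a compact zero set. Choose a bounded open neighborhood $U'$ of the zeros with closure in $U$. Choose a closed ball $B$ about the origin that misses $\varphi(\partial U')$.

Send each $y\in U'$ with $\varphi(y)\in B$ to its image in $B/\partial B$, and send every other point of $\Re^{k+1}\cup\{\infty\}$ to the collapsed boundary. This defines a map $S^{k+1}\to S^k$. For $k\ge3$, the group $\pi_{k+1}(S^k)$ is $\mathbb Z/2$, generated by the iterated suspension of the Hopf map (Ref. 18). After suspension, we thus obtain an *index*

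$$\operatorname{ind}\varphi\in\mathbb Z/2,$$

independent of the choices made. It has the following properties.

(I1) The index is unchanged by restriction to an open neighborhood of the zero set. It is $0$ if there are no zeros.

(I2) It is unchanged by a homotopy whose zero set is compact in $[0,1]\times U$.

(I3) It is unchanged by taking the product with an identity map, by invertible affine changes of the unknowns, and by invertible linear changes of the equations.

(I4) Suppose that $\bar y$ is the only zero of $\varphi$, that $\Gamma:\Re^{k+1}\to\Re^{k+1}$ is continuous, and that $\Gamma^{-1}(\bar y)$ is compact. If $\Gamma$ has degree $d$ over $\bar y$, then $\operatorname{ind}(\varphi\circ\Gamma)=d\cdot\operatorname{ind}\varphi$.

(I5) The Hopf map from $\Re^2\times\Re^2$ to $\Re^3$,

$$\varphi_0(a,b):=(a_1b_1-a_2b_2,\ a_1b_2+a_2b_1,\ \|a\|^2-\|b\|^2),$$

has index $1$.

In (I3), taking the product with an identity map is suspension. In (I4), the map of spheres for $\varphi$ is preceded by a self-map of $S^{k+1}$ of degree $d$.

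## 3. Obstructions to Exact Reformulation

The following notion depends only on the matrix.

**Definition 3.1.** A point $\bar v\in\Re^n$ is a *Hopf point* of $M$ if there is a linear surjection $P:\Re^n\to\Re^{n-1}$ such that the map

$$v\mapsto P(T(v)-T(\bar v)),$$

restricted to some open neighborhood of $\bar v$, has $\bar v$ as its only zero and has index $1$.

At a Hopf point, $\bar v_+$ is an isolated solution of (1) for $q=-T(\bar v)$. It disappears when $q$ moves in either direction along the kernel of $P$. Stationary points can also disappear in this way. The next lemma shows that they always do so with index $0$.

The proof replaces $G$ by the displacement after many descent steps. This idea comes from the Conley index (Ref. 19) and from fixed point theory with parameters (Ref. 17), but no results about isolated invariant sets are needed.

**Lemma 3.1.** Assume (A1). Fix $\bar q,e\in\Re^n$, and write $G_t(z):=G(\bar q+te,z)$. Let $C\subset\Re^N$ be nonempty and compact. Suppose that, in some open neighborhood of $\{0\}\times C$, the zero set of $(t,z)\mapsto G_t(z)$ is $\{0\}\times C$. Then this map has index $0$ on that neighborhood.

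**Proof.** *Step 1: Choice of constants.* Put $U_s:=\{z\mid\operatorname{dist}(z,C)\le s\}$. Choose $\rho,t_1>0$ so that $[-t_1,t_1]\times U_{4\rho}$ lies in the given neighborhood. Let $\chi:\Re^N\to[0,1]$ be continuous, equal to $1$ on $U_{3\rho}$, and equal to $0$ outside $U_{4\rho}$. Put $V_t:=\chi G_t$.

Take $g$ from Lemma 2.1 for the compact set $\{\bar q+te\mid |t|\le t_1\}\times U_{4\rho}$, and write $g_t:=g(\bar q+te,\cdot)$. Apply (4) with step $h\chi(z)$, and use $\chi^2\le\chi\le1$. For every $\eta>0$, we obtain $h_0>0$ such that

$$g_t(z-hV_t(z))\le g_t(z)-h\|V_t(z)\|^2+h\eta \tag{6}$$

for all $z\in\Re^N$, $|t|\le t_1$, and $0\le h\le h_0$.

Call $\{z\mid\rho\le\operatorname{dist}(z,C)\le3\rho\}$ the *collar*. There is $\delta>0$ such that $\|V_t\|\ge\delta$ on the collar for $|t|\le t_1$. Choose $t_0\in(0,t_1]$ so small that

$$|g_t-g_{t_0}|\le\delta\rho/16\quad\text{on }U_{5\rho},\qquad\text{for }|t|\le t_0. \tag{7}$$

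The maps $V_{t_0}$ and $V_{-t_0}$ have no zeros in $U_{3\rho}$. Let $\mu\in(0,\delta]$ be a lower bound for their norms there. Set

$$\tau:=\delta\rho/\mu^2,\qquad\eta:=\mu^2/16.$$

Finally, choose $k$ so large that $\bar h:=\tau/k$ satisfies $\bar h\le h_0$ and $\bar h\|V_t(z)\|\le\rho/2$ for all $z$ and all $|t|\le t_1$.

*Step 2: The homotopy.* Let $|t|\le t_0$, $z\in U_{2\rho}$, and $\alpha,\beta\in[0,\bar h]$. Starting from $z^0=z$, define

$$z^{j+1}:=\begin{cases}z^j-\alpha V_t(z^j),&0\le j<k,\\ z^j-\beta V_{t_0}(z^j),&k\le j<2k.\end{cases}$$

All iterates lie in $U_{5\rho}$, because steps have length at most $\rho/2$ and points outside $U_{4\rho}$ do not move.

The homotopy has two stages. In the first, $\beta=0$, the parameter $\alpha$ increases from $0$ to $\bar h$, and the map is

$$D(t,z):=\frac1k\sum_{j<k}V_t(z^j).$$

In the second, $\alpha=\bar h$, the parameter $\beta$ increases from $0$ to $\bar h$, and the map is

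$$D(t,z):=(z^0-z^{2k})/\tau.$$

The two formulas agree where the stages meet. At the start, $D(t,z)=G_t(z)$.

*Step 3: Estimates at a zero.* Suppose that $D(t,z)=0$ and $\alpha>0$. Then $z^{2k}=z^0$. Write the $j$th step as $-h_jV^j$, where $h_j$ is $\alpha$ or $\beta$, and put

$$\mathcal E:=\sum_{j<2k}h_j\|V^j\|^2.$$

Summing (6) and using (7), we get

$$\mathcal E\le g_t(z^0)-g_t(z^k)+g_{t_0}(z^k)-g_{t_0}(z^0)+k(\alpha+\beta)\eta\le\delta\rho/4. \tag{8}$$

If $\beta=0$, then $z^k=z^0$, and the first inequality gives the sharper bound

$$\mathcal E\le k\alpha\eta. \tag{9}$$

It follows that both of the following situations are impossible:

(i) $\|V^j\|\ge\mu$ for all $j<k$;

(ii) $\beta=\bar h$, and $\|V^j\|\ge\mu$ for all $j\ge k$.

Indeed, in the first stage, (i) gives $\mathcal E\ge k\alpha\mu^2$, contrary to (9). In the second stage, either situation gives $\mathcal E\ge\tau\mu^2=\delta\rho$, contrary to (8).

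*Step 4: Location of the zeros.* By (8), the steps that start in the collar have total length at most $\mathcal E/\delta\le\rho/4$. If $\operatorname{dist}(z,C)=2\rho$, all iterates therefore remain in the collar, and (i) holds. So $\operatorname{dist}(z,C)<2\rho$.

An excursion out of $U_{2\rho}$ begins with one step of length at most $\rho/2$ and continues with steps starting in the collar. Hence all iterates remain in $U_{3\rho}$. Consequently, $t=\pm t_0$ would imply (i), and $\beta=\bar h$ would imply (ii).

For $\alpha=0$, the zero set is $\{0\}\times C$. Thus the zeros of the whole homotopy form a compact subset of the region where $|t|<t_0$ and $\operatorname{dist}(z,C)<2\rho$, and the final map has no zeros. The conclusion follows from (I1) and (I2). □

**Theorem 3.1.** If an $R_0$-matrix admits an exact reformulation, then it has no Hopf point.

**Proof.** Suppose that $\bar v$ is a Hopf point, with surjection $P$ and neighborhood $W$. Put

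$$\bar q:=-T(\bar v),\qquad\varphi(v):=P(T(v)+\bar q)\quad(v\in W).$$

On the open set $\Omega:=\{(q,z)\mid v(q,z)\in W\}$, consider

$$\Psi_s(q,z):=\big(P[(1-s)T(v(q,z))-sq+\bar q],\ G(q,z)\big),\qquad s\in[0,1].$$

If $G(q,z)=0$, exactness gives $T(v(q,z))=-q$, so the first component equals $\varphi(v(q,z))$. It then vanishes exactly when $v(q,z)=\bar v$, in which case $q=\bar q$. For every $s$, the zero set of $\Psi_s$ is therefore

$$\Lambda^{-1}(\bar v,0)=\{\bar q\}\times C$$

for some set $C$. By Lemma 2.3, $C$ is compact and nonempty.

We have $\Psi_0=(\varphi\times\mathrm{id})\circ\Lambda$. By Lemma 2.3, (I3) and (I4), its index is $1$. By (I2), the map

$$\Psi_1(q,z)=(P(\bar q-q),G(q,z))$$

also has index $1$.

Let $e$ span the kernel of $P$, and let $P'$ be a linear right inverse of $P$. Introduce coordinates by $q=\bar q+te-P'u$, and restrict $\Psi_1$ to a small product neighborhood of its zero set. The homotopy

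$$(u,t,z)\mapsto(u,\ G(\bar q+te-sP'u,z)),\qquad s\in[0,1],$$

has a constant zero set. It joins $\Psi_1$ to the product of an identity map with $(t,z)\mapsto G(\bar q+te,z)$. Near $\{0\}\times C$, the zero set of this last map is exactly $\{0\}\times C$. By Lemma 3.1 and (I3), $\Psi_1$ has index $0$, a contradiction. □

It remains to find a positive matrix with a Hopf point. Define the injective linear map $E:\Re^2\times\Re^2\to\Re^8$ by

$$E(a,b):=(a_1+2b_1,\ a_1-2b_1,\ a_2+2b_2,\ a_2-2b_2,\ a_1+b_2,\ a_1-b_2,\ a_2+b_1,\ a_2-b_1).$$

Let

$$H:=\begin{pmatrix}1&-1&-1&1&0&0&0&0\\0&0&0&0&1&-1&1&-1\\-2&-2&-2&-2&3&3&3&3\end{pmatrix}.$$

**Lemma 3.2.** The map $\varphi_1(a,b):=H|E(a,b)|$ vanishes only at the origin and has index $1$.

**Proof.** For real $s$ and $t$, the number $|s+t|-|s-t|$ has the same sign as $st$, zero included. Hence the first two components of any convex combination of $\varphi_0$ and $\varphi_1$ have the form

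$$p_{11}-p_{22},\qquad p_{12}+p_{21},$$

where $p_{ij}$ has the same sign as $a_ib_j$.

Suppose that both components vanish. Then $p_{11}p_{22}=p_{11}^2\ge0$ and $p_{12}p_{21}=-p_{12}^2\le0$. Both products have the sign of $a_1a_2b_1b_2$, so both are zero. Thus all $p_{ij}$ vanish, which means that $a=0$ or $b=0$.

If $b=0$, the third component of $\varphi_1$ is $2(|a_1|+|a_2|)$. If $a=0$, it is $-2(|b_1|+|b_2|)$. In both cases it has the sign of the third component of $\varphi_0$. The convex combination therefore vanishes only at the origin. Now apply (I2) and (I5). □

Direct computation gives

$$HE(a,b)=(4b_1-4b_2,\ 2b_1+2b_2,\ 2a_1+2a_2).$$

Let $R$ be the $8\times3$ matrix with columns

$$\tfrac18E(0,(1,-1)),\qquad\tfrac14E(0,(1,1)),\qquad\tfrac14E((1,1),0).$$

Then $HR=I$. We define

$$M_*:=\begin{pmatrix}1&\mathbf 1^{\top}\\3\cdot\mathbf 1&I-2RH+3\cdot\mathbf 1\mathbf 1^{\top}\end{pmatrix}
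=\frac14\begin{pmatrix}
4&4&4&4&4&4&4&4&4\\
12&18&18&18&14&2&10&2&10\\
12&18&18&14&18&10&2&10&2\\
12&18&14&18&18&2&10&2&10\\
12&14&18&18&18&10&2&10&2\\
12&17&15&15&17&8&8&4&8\\
12&15&17&17&15&8&8&8&4\\
12&15&17&17&15&4&8&8&8\\
12&17&15&15&17&8&4&8&8
\end{pmatrix}.$$

We can now prove the main result.

**Theorem 3.2.** There is $\delta_*>0$ with the following property. If an $R_0$-matrix $M$ has a $9\times9$ principal submatrix $M'$ with $\|M'-M_*\|<\delta_*$, then $M$ admits no exact reformulation. In particular, for every $n\ge9$, there is a nonempty open set of positive $n\times n$ matrices that admit none.

**Proof.** By Theorem 3.1, it suffices to find a Hopf point.

First let $M=M_*$. Write $v=(v_0,w)\in\Re\times\Re^8$, and take $\bar v=(1,0)$. Let $L$ be a $4\times8$ matrix whose kernel is the range of $E$. Then $L$ is surjective, $LR=0$, and $HR=I$. Hence

$$P(y_0,y):=(y_0,\ L(y-3y_0\mathbf 1),\ -H(y-3y_0\mathbf 1))$$

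is a surjection from $\Re^9$ onto $\Re^8$. If $v_0>0$ and $T(v)=(y_0,y)$, then

$$y_0=v_0+\langle\mathbf 1,w_+\rangle,\qquad y-3y_0\mathbf 1=w-RH(w+|w|).$$

Therefore

$$P(T(v)-T(\bar v))=(v_0-1+\langle\mathbf 1,w_+\rangle,\ Lw,\ H|w|). \tag{10}$$

Choose $E'$ with $LE'=I$, and use the linear coordinates $w=E(a,b)+E'u$. By Lemma 3.2, for every $s\in[0,1]$ the map

$$(v_0-1+s\langle\mathbf 1,w_+\rangle,\ u,\ H|E(a,b)+sE'u|)$$

vanishes only at $\bar v$. For $s=1$, it is (10). For $s=0$, it is the product of $\varphi_1$ with an identity map, up to translation. So $\bar v$ is a Hopf point of $M_*$.

Next we perturb the matrix. The right side of (10) is positively homogeneous in $v-\bar v$, so its norm is at least $c\|v-\bar v\|$ for some $c>0$. Replacing $M_*$ by $M'$ changes the left side by at most

$$\|P\|\,\|M'-M_*\|\,\|v-\bar v\|.$$

Take $\delta_*:=c/\|P\|$. The linear homotopy shows that $\bar v$ is a Hopf point of every $M'$ with $\|M'-M_*\|<\delta_*$.

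Finally, let $M'=M_{JJ}$ be a principal submatrix of $M$, let $T'$ be its normal map, and let $J'$ be the complementary index set. Near the point with $v_J=\bar v$ and $v_{J'}=-\mathbf 1$, the increment of the normal map of $M$ is

$$\big(T'(v_J)-T'(\bar v),\ \ v_{J'}+\mathbf 1+M_{J'J}((v_J)_+-\bar v)\big).$$

Apply $P\times\mathrm{id}$, and scale the term containing $M_{J'J}$ to zero. This homotopy does not change the zero set. By (I2) and (I3), the point is a Hopf point of $M$. □

The open set in Theorem 3.2 contains matrices whose principal minors are all nonzero. For these, (1) has a nonempty finite solution set for every $q$. The obstruction is also typical of large positive matrices.

**Corollary 3.1.** Let the entries of an $n\times n$ matrix $M$ be independent and uniformly distributed on $(0,1)$. There is $p>0$, independent of $n$, such that $M$ admits no exact reformulation with probability at least $1-(1-p)^{\lfloor n/9\rfloor}$.

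**Proof.** An exact reformulation for $M$ gives one for $5M$ upon dividing $\xi$ by $5$. The entries of $M_*$ lie in $(0,5)$. Thus each of $\lfloor n/9\rfloor$ disjoint diagonal $9\times9$ blocks of $5M$ lies within $\delta_*$ of $M_*$ with a fixed probability $p>0$. These events are independent, and Theorem 3.2 applies if any of them occurs. □

**Remark 3.1.** In the setting of Ref. 4, we have $Z(q)=\Re^n_+$ and $\xi(q,z)=z$. If all stationary points solve (1) and $M$ is $R_0$, then they automatically remain bounded when $q$ does. So, for the matrices of Theorem 3.2, every objective that satisfies (A1) and has bounded level sets on $\Re^n_+$ has, for some $q$, a KKT point that does not solve (1). The same holds on the feasible polyhedron $\{x\ge0\mid Mx+q\ge0\}$ when $M$ is positive, since this polyhedron is nonempty and varies continuously with $q$.

## 4. Existence Conditions

We now show that the obstruction of Section 3 disappears if any positive tolerance is allowed. The reason is that a vector field is close to a gradient outside a union of small, separated pieces. The next lemma is in the spirit of Alberti's theorem (Ref. 20) and of the wrinkling method (Ref. 21). Let $Q$ be the unit sphere of $\Re^n$.

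**Lemma 4.1.** Let $V:Q\times\Re^n\to\Re^n$ be continuous, with $V(q,w)=w$ outside a compact set, and let $\eta>0$. There exist a smooth compactly supported function $\ell$ on $Q\times\Re^n$ and finitely many pairwise disjoint compact sets $W_j\subset Q\times\Re^n$, each of diameter at most $\eta$, such that

$$\|w+\nabla_w\ell(q,w)-V(q,w)\|\le\eta\qquad\text{outside }\textstyle\bigcup_jW_j.$$

**Proof.** Fix a coordinate $i$ and a number $\delta_i>0$. By smoothing and a partition of unity, there are finitely many smooth functions $a_j$, with compact supports of diameter at most $\delta_i$, such that

$$\Big|V_i(q,w)-w_i-\sum_ja_j(q,w)\Big|\le\eta/(2n).$$

Choose pairwise disjoint closed intervals $I_j\subset(0,1)$ of positive length. Choose smooth $1$-periodic functions $s_j$ with $s_j'=1$ outside $I_j+\mathbb Z$. For $\kappa>0$, put

$$\ell_i(q,w):=\kappa^{-1}\sum_ja_j(q,w)s_j(\kappa w_i).$$

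Let $\mathcal W_i$ consist of the nonempty sets

$$\operatorname{supp}a_j\cap\{(q,w)\mid\kappa w_i\in I_j+m\},\qquad m\in\mathbb Z.$$

This is a finite family of disjoint compact sets of diameter at most $\delta_i$. Outside their union,

$$\nabla_w\ell_i=\Big(\sum_ja_j\Big)e^i+O(1/\kappa)$$

uniformly. We fix $\kappa$ so large that the last term has norm at most $\eta/(2n)$.

Carry out this construction for $i=1,\dots,n$ in order. Begin with $\delta_1=\eta/3$. After constructing $\mathcal W_i$, choose $\delta_{i+1}\le\delta_i/3$ so that $3\delta_{i+1}$ is less than the distance between any two members of $\mathcal W_i$. The function $\ell:=\sum_i\ell_i$ satisfies the required estimate outside all the sets constructed.

It remains to group these sets. Call a *cluster* the union of a maximal collection of sets linked by chains of nonempty intersections. We claim that the clusters of $\mathcal W_i\cup\dots\cup\mathcal W_n$ have diameter at most $3\delta_i$. This is clear for $i=n$. If it holds for $i+1$, then each cluster of the later families meets at most one member of $\mathcal W_i$. Each new cluster therefore has diameter at most $\delta_i+6\delta_{i+1}\le3\delta_i$. The clusters for $i=1$ are the required sets $W_j$. □

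**Theorem 4.1.** For an $R_0$-matrix $M$, the following statements are equivalent:

(i) $\deg M=\pm1$;

(ii) for every $\varepsilon>0$, there is an $\varepsilon$-reformulation with $N=n$ and $Z(q)=\Re^n_+$;

(iii) there is an $\varepsilon$-reformulation for some $\varepsilon$ with $\varepsilon\|I-M\|<1$.

**Proof.** Clearly (ii) implies (iii), and (iii) implies (i) by Lemma 2.3. Assume (i), and fix $\varepsilon>0$.

We first construct a vector field. Choose an orthogonal matrix $O$ such that $OT$ has degree one. Choose $\rho$ such that $\|T(w)\|\ge2$ for $\|w\|\ge\rho$. For $q\in Q$, put

$$V(q,w):=\begin{cases}O(T(w)+q),&\|w\|\le\rho,\\ O(T(w)+(2-\|w\|/\rho)q),&\rho\le\|w\|\le2\rho,\\ w,&\|w\|\ge3\rho.\end{cases}$$

By Hopf's theorem, self-maps of a sphere of positive dimension with equal degrees are homotopic. So $V$ extends continuously and without zeros across the remaining shell, independently of $q$. If $n=1$, then $OT(w)$ has the sign of $w$, and linear interpolation suffices.

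Take $\eta>0$ so small that $\|V\|>\eta$ for $\|w\|\ge\rho$ and $(3+\|M\|)\eta\le\varepsilon$. Apply Lemma 4.1. Every zero of $w+\nabla_w\ell(q,w)$ lies in one of the $W_j$ or in the compact set

$$A:=\{(q,w)\mid\|V(q,w)\|\le\eta\}.$$

On $A$, we have $\|T(w)+q\|\le\eta$.

Next we define a recovery map. Let $A'$ be the union of $A$ and all $W_j$ that meet $A$. Since $T$ is Lipschitz with constant $1+\|M\|$, we have $\|T(w)+q\|\le\varepsilon$ on $A'$. On this set, put $\hat\xi(q,w):=w_+$.

For each remaining $W_j$, choose $(q^j,w^j)\in W_j$ and $v^j$ with $T(v^j)=-q^j$. This is possible because $T$ has nonzero degree. On $W_j$, we have $\|T(v^j)+q\|\le\eta$, and we put $\hat\xi(q,w):=v^j_+$.

These definitions are made on finitely many disjoint compact sets. By Tietze's theorem, $\hat\xi$ extends to a bounded continuous map on $Q\times\Re^n$. By (3),

$$w+\nabla_w\ell(q,w)=0\quad\Longrightarrow\quad\|r(q,\hat\xi(q,w))\|\le\varepsilon. \tag{11}$$

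Finally, we extend the construction to all $q$ by scaling. Choose $c>0$ such that $\|w\|<c$ on the support of $\ell$. For $q\ne0$, write $\hat q=q/\|q\|$ and $w=z/\|q\|-c\mathbf 1$, and define

$$f(q,z):=\|q\|^2\big(\tfrac12\|w\|^2+\ell(\hat q,w)\big),\qquad\xi(q,z):=\|q\|\,\hat\xi(\hat q,w).$$

Set $f(0,z):=\frac12\|z\|^2$ and $\xi(0,z):=0$. The maps $\ell$, $\nabla_w\ell$ and $\hat\xi$ are bounded. Hence (A1) holds, also at $q=0$, and the level sets are bounded.

Let $q\ne0$ and $z_i=0$. Then $(\hat q,w)$ is outside the support of $\ell$, and $[\nabla f(q,z)]_i=-c\|q\|<0$. Thus no boundary point of $\Re^n_+$ is stationary. Every stationary point therefore satisfies the hypothesis of (11) at $(\hat q,w)$, and it has norm $O(\|q\|)$. For $q=0$, the only stationary point is $z=0$. This proves (A2). The required residual bound follows from (11) and the positive homogeneity of $r$. □

**Corollary 4.1.** Every strictly semimonotone matrix admits an $\varepsilon$-reformulation on $\Re^n_+$ for every $\varepsilon>0$.

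**Proof.** Such a matrix is $R_0$ and has degree one. □

**Remark 4.1.** Theorem 4.1 is an existence result. Its recovery map stores solutions for finitely many vectors $q^j$, and we make no claim of efficiency. Together with Theorem 3.2, it shows that for $M_*$ every positive tolerance is attainable, while tolerance zero is not.

We finish with reformulations of merit type.

**Theorem 4.2.** A matrix $M$ admits a reformulation of merit type if and only if it is both $P_0$ and $R_0$.

**Proof.** Let $M$ be $P_0$ and $R_0$. Take $Z(q)=\Re^n$, $\xi(q,x)=x$, and the squared Fischer–Burmeister function

$$f(q,x):=\sum_i\Big(\sqrt{x_i^2+[Mx+q]_i^2}-x_i-[Mx+q]_i\Big)^2.$$

This function is continuously differentiable and vanishes exactly at the solutions of (1). For a $P_0$-matrix, all its stationary points are solutions (Ref. 5). The function $\sqrt f$ is Lipschitz and positively homogeneous in $(q,x)$. The $R_0$ property therefore gives $\sqrt{f(q,x)}\ge c\|x\|-c'\|q\|$ for some $c,c'>0$. This implies (A2).

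Conversely, suppose that a reformulation of merit type exists. By Lemma 2.2(ii), every solution set of (1) is the continuous image of a compact connected set. For $q=0$, the solution set is also a cone, so it equals $\{0\}$. Thus $M$ is $R_0$, and every fiber of $T$ is connected.

On the orthant whose positive coordinates are indexed by $J$, the map $T$ is linear with determinant $\det M_{JJ}$. The empty determinant is $1$. Suppose that $\det M_{JJ}\ne0$. The image of this orthant has nonempty interior. We can therefore choose a point $y$ in it that lies neither in the image of a coordinate hyperplane nor in the image of an orthant on which $T$ is singular.

The fiber $T^{-1}(y)$ is finite and connected, so it is a single point in the interior of the chosen orthant. Hence

$$\deg M=\operatorname{sign}\det M_{JJ}.$$

Taking $J=\varnothing$ gives $\deg M=1$. Thus every nonzero principal minor is positive. □

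## 5. Concluding Remarks

Within the class of admissible families, three kinds of minimization reformulation were compared. Those of merit type exist precisely for matrices that are both $P_0$ and $R_0$, so the Fischer–Burmeister function already covers the largest possible class. For $R_0$-matrices, arbitrarily accurate reformulations exist precisely in degree $\pm1$. Exact reformulations fail to exist for an open set of positive matrices, whatever finite number of variables is used.

We have not characterized the matrices that admit an exact reformulation, and we do not know whether $9$ is the smallest order of a positive matrix that admits none.
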